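# Local Proof Checking for the Modal μ-Calculus With and Without a Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Annotated cyclic proofs for the modal μ-calculus can be checked one cycle at a time when sequents carry a *control*, a linear order on the names in use. Dekker, Kloibhofer, Marti and Venema removed the control at the price of a global soundness condition, and asked whether a system can be both control-free and local. We give such a system, which is cut-free, sound and complete.

We then determine how much information local checking requires, among cut-free systems whose annotations and soundness argument depend only on the trail structure of derivations. For sequents of $n$ formulas, with $n$ large, and $2d$ priorities, the optimum is $\Theta(\log n+\log d)$ bits per formula, and our system attains it. If the condition may not single out the companion of a cycle, the optimum rises to $\Theta(d\log n)$ bits, because the annotations must then encode a control.

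**Keywords:** modal mu-calculus · cyclic proofs · local soundness conditions · determinization · lower bounds

## 1 Introduction

*The modal μ-calculus.* The modal μ-calculus is modal logic with least and greatest fixpoint operators. Its basic cut-free calculus $\mathsf{NW}$ comes from the tableau games of Niwiński & Walukiewicz [14]. An $\mathsf{NW}$ derivation is a proof if each infinite branch carries a thread of formulas whose dominant fixpoint is a greatest one. Every valid sequent has a proof that folds into a finite tree with back edges. Whether such a tree is a proof, however, depends on all the ways in which a branch can combine its cycles.

*Derivation systems.* The system $\mathsf{JS}$ of Jungteerapanich [9] and Stirling [20] annotates formulas with names and makes correctness *local*. On each path from a companion to its leaf, some name has to persist and be reset.

These separate checks add up because each sequent also carries a linear order on its names, the control. Without it, one cycle could reset $\mathsf x$ and drop $\mathsf y$, another could do the reverse, and a branch alternating between them would make no progress.

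*Automata & derivation systems.* Dekker, Kloibhofer, Marti & Venema [5] treat annotations as states of a deterministic automaton. From a new determinization they obtain a system $\mathsf{BT}$ without a control, whose soundness condition ranges over all strongly connected subgraphs. They ask for a system with the sequents of the one kind and the local condition of the other, or for a proof that none exists.

Automata theory suggests that none exists. The control corresponds to the extra order that turns a Rabin automaton into a parity automaton, and this order is unavoidable for deterministic parity automata [18]. One can of course hide it by numbering names according to their age, as in [15]. A satisfactory answer should therefore also count annotations.

The answer turns on a feature of cyclic proofs that automata lack: each cycle has a distinguished node, its companion.

*Our contribution.* We call an arbitrary condition on companion-to-leaf paths a *path condition*. It is a *cycle condition* if it does not depend on where the cycle starts, as is the case in $\mathsf{JS}$. Suppose that fixpoints have priorities $0,\dots,2d-1$, and let $A(n)$ be the number of annotations available for sequents of at most $n$ formulas.

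1. We give a sound and complete cut-free system $\mathsf{NC}$ with a path condition. Its sequents are sets of annotated formulas, and its names are unordered (Theorem 2).
2. With a cycle condition, the control cannot be avoided. The least possible $A(n)$ lies between $(n/30)^nC(n,d)$ and $(16dn)^nC(n,d)$, where $C(n,d)=(nd)!/(d!)^n$ counts the orderings of $n$ chains of $d$ names (Theorem 3). For fixed $d$ and large $n$ this exceeds what $\mathsf{BT}$ provides.
3. With a path condition, the least possible $A(n)$ is $(nd)^{\Theta(n)}$ for large $n$, and $\mathsf{NC}$ attains this (Theorem 4). In particular, a bounded number of bits per formula never suffices, even for $d=1$.

The gap is exponential already for sequents of two formulas. There $\mathsf{NC}$ needs $O(d^4)$ annotations, while every cycle condition needs at least $\binom{2d}{d}/225$.

The lower bounds concern *annotation schemes* (Definition 3). These decorate $\mathsf{NW}$ derivations without cut, see only how formulas descend from one another and with which priorities, and are sound for combinatorial reasons. They may be nondeterministic, and their conditions need not be computable. Some restriction of this kind is necessary, since a condition that inspects formulas could just test whether the companion is valid.

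*Related work.* The system $\mathsf{Clo}$ of Afshari & Leigh [1] is control-free and local, but it is incomplete [11]. It introduces a name on one formula, whereas $\mathsf{NC}$ names sets of formulas. Unfolding a proof until its tree order agrees with an induction order is an idea of Sprenger & Dam [19], developed in [1] and by Grotenhuis & Otten [7]. Our completeness proof uses this idea together with the decomposition behind Rabin measures [10]. Leigh & Wehr [12] generate local systems with a control for general trace conditions. Marti & Venema [13] show that one bit per formula suffices in the alternation-free fragment.

The determinization in Section 3 is a version of the nested history trees of Schewe & Varghese [18], which refine [16,17]. Our lower bounds borrow full alphabets from Yan [21], and nested components from arguments about memory and automata size [3,4,6]. Those results do not apply to local conditions directly, since a local condition need not be an acceptance condition.

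*Overview of paper.* Section 2 fixes notation and Section 3 recalls history trees. Section 4 presents $\mathsf{NC}$, and Section 5 proves the bounds on annotations. The remaining proofs are in the appendix.

## 2 Preliminaries

*Trees with back edges.* A *tree with back edges* is a finite rooted tree with extra edges, each leading from a node to itself or to an ancestor. Parallel edges are allowed. The target of a back edge is its *companion*. The tree path from the companion to the source, followed by the back edge, is a *basic cycle*.

We view a cyclic derivation as such a graph by identifying each discharged leaf with its companion. Strongly connected subgraphs always have at least one edge.

**Lemma 1.** *A strongly connected subgraph of a tree with back edges is again a tree with back edges. Its basic cycles are basic cycles of the whole graph, and they cover all its edges.*

*Steps and trails.* Fix $d\ge1$ and let $I=\{0,\dots,2d-1\}$. The even elements of $I$ are called *levels*. We write $[n]=\{1,\dots,n\}$.

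A *step* from a finite nonempty set $X$ to a finite nonempty set $Y$ is a relation $R\subseteq X\times I\times Y$ in which every element of $Y$ has a predecessor. A *trail* on a sequence $R_0R_1\cdots$ of composable steps is a sequence of triples $(q_i,j_i,q_{i+1})\in R_i$.

An infinite trail is *good* if the least priority occurring infinitely often on it is even. A stream of steps is *good* if it has a good trail. This does not depend on any finite prefix of the stream.

*Modal μ-calculus: Syntax.* Formulas are built from $p,\bar p,\bot,\top$ by $\lor,\land,\Diamond,\Box,\mu,\nu$. We do not identify alphabetic variants. A *trace* is a sequence of formulas in which each member is followed by a direct Boolean or modal subformula or, for a fixpoint formula, by its unfolding. The closure $\mathsf{Clos}(\Phi)$ consists of the formulas reachable from $\Phi$ by traces.

On an infinite trace exactly one formula recurs and is a subformula of almost all members. If it is a $\nu$-formula, the trace is a *$\nu$-trace*.

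A *priority function* for $\Phi$ is a map $\Omega$ from the fixpoint formulas of $\mathsf{Clos}(\Phi)$ to $I$ such that an infinite trace is a $\nu$-trace iff its least recurring priority is even. Every $\Phi$ has one for sufficiently large $d$.

*The $\mathsf{NW}$ proof system.* Sequents are finite nonempty sets of formulas. The axioms are $p,\bar p,\Gamma$ and $\top,\Gamma$, and the rules are

$$
\frac{\varphi,\psi,\Gamma}{\varphi\lor\psi,\Gamma}\qquad
\frac{\varphi,\Gamma\quad\psi,\Gamma}{\varphi\land\psi,\Gamma}\qquad
\frac{\varphi,\Gamma}{\Box\varphi,\Diamond\Gamma,\Delta}\qquad
\frac{\varphi[\eta x.\varphi/x],\Gamma}{\eta x.\varphi,\Gamma}\quad(\eta\in\{\mu,\nu\}).
$$

Each premise determines a step from the conclusion to that premise. It links each active formula to the formulas it produces, and each retained side formula to itself. The link from a fixpoint formula $\xi$ to its unfolding has priority $\Omega(\xi)$, and all other links have priority $2d-1$. A derivation is a *proof* if all its infinite branches are good.

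**Theorem 1** ([14]; see [5] for unguarded formulas). *$\bigvee\Phi$ is valid iff $\Phi$ has an $\mathsf{NW}$ proof, iff it has one with finitely many distinct subderivations.*

## 3 Determinization with history trees

A *history tree* on a set $X$ is a finite tree in which each node $v$ has a level $k_v$, sets $\emptyset\ne O_v\subseteq X_v$, and two ordered lists of children.

- The root has level $0$ and set $X$.
- The *plain* children of $v$ have level $k_v$, and their sets $X_u$ partition $X_v\setminus O_v$.
- If $k_v<2d-2$, the *deep* children of $v$ have level $k_v+2$, and their sets partition $O_v$. Otherwise $v$ has no deep children.

The *address* of a node records the kind and list position of each node on the path to it. A *view* is the restriction $T|F$ of a history tree $T$ to a nonempty prefix-closed set $F$ of addresses. The *initial tree* of level $k$ on $Y$ is a chain of deep children, starting at level $k$, in which all sets equal $Y$.

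Let $R$ be a step from $X$ to $Y$. Write $R_{\ge k}[Z]$ and $R_{=k}[Z]$ for the successors of $Z$ along priorities $\ge k$ and $=k$. A history tree is *updated* from the root down. The root receives $Y$, and a node $v$ of level $k$ that has received a set $Y_v$ proceeds as follows.

1. Each plain child $u$ in turn receives the elements of $Y_v\cap R_{\ge k}[X_u]$ not yet handed out. The remaining elements of $Y_v\cap R_{=k}[X_v]$, if any, go to a new last plain child.
2. If all of $Y_v$ has been handed out, then $v$ *flashes*. Its subtree is replaced by the initial tree on $Y_v$, with $v$ as its root.
3. Otherwise the rest of $Y_v$ is the new $O_v$. If $k<2d-2$, each deep child $u$ in turn receives the elements of this rest that lie in $R_{\ge k+2}[X_u]$ and are still available. What remains, if anything, goes to a new last deep child.

New children carry initial trees. Old children that receive nothing are deleted with their descendants, and the others are updated recursively. An address is *stable* in an update if its node survives and keeps that address. The stable addresses form a prefix-closed set containing the root.

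The next lemma is immediate from the construction.

**Lemma 2.** *If $v$ survives and $q'\in Y_v$, then there is $(q,j,q')\in R$ with $q\in X_v$ and $j\ge k_v$. If $v$ hands out $q'$ in stage 1, the triple can be chosen so that $q\notin O_v$ or $j=k_v$.*

**Lemma 3.** *Update a history tree along a stream of steps between sets of bounded size. The stream is good iff some node survives forever and flashes infinitely often. The address of such a node is eventually stable.*

**Lemma 4.** *On a set of $n$ elements there are at most $(8dn)^n$ history trees and at most $(16d^2n)^n$ views. The nodes of a history tree have at most $C(n,d)$ linear orders in which parents precede children.*

## 4 $\mathsf{NC}$ proofs

### 4.1 Proof system

Fix infinitely many *names* of each level. An *annotation* $\sigma$ is a finite partial map from names to $\{0,1\}$. A name with value $1$ is *flagged*.

For $j\in I$, obtain $\sigma\cdot j$ by deleting the names of level greater than $j$ and flagging those of level $j$. Write $\tau\le\sigma$ if $\tau$ arises from $\sigma$ by removing names and flags. An *annotated sequent* is a sequent in which each formula has one annotation.

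**Definition 1.** The system $\mathsf{NC}$ ("no control") has three kinds of rules.

- **Logical rules.** These are the axioms and rules of $\mathsf{NW}$, with one proviso. For every $\psi^\tau$ in a premise, the step to that premise contains a triple $(\varphi,j,\psi)$ such that $\varphi^\sigma$ is in the conclusion and $\tau\le\sigma\cdot j$.
- **$\mathsf{Fresh}_{\mathsf x}$.** The conclusion is the premise with the name $\mathsf x$ deleted everywhere.
- **$\mathsf{Reset}_{\mathsf x}$.** The name $\mathsf x$ occurs in the conclusion, and all its occurrences there are flagged. The premise is the conclusion with these flags removed.

**Definition 2.** An *$\mathsf{NC}$ proof* is a finite cyclic $\mathsf{NC}$ derivation in which every basic cycle satisfies:

> **(L)** Every name that occurs at the companion occurs in every sequent of the cycle, and at least one of these names is reset on the cycle.

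Condition (L) can be checked in one pass along the path from the companion to the leaf. The names at a companion are a promise to all cycles passing through it: the cycles that return here will not drop them. This promise replaces the control.

### 4.2 Soundness and Completeness

**Theorem 2.** *Let $\Phi$ be a sequent with a priority function. Then $\Phi$, with empty annotations, has an $\mathsf{NC}$ proof iff $\bigvee\Phi$ is valid.*

*Proof. Soundness.* Take an infinite path through an $\mathsf{NC}$ proof. The edges it uses infinitely often form a strongly connected subgraph $H$. Let $c$ be the root of $H$.

We claim that every node $t$ of $H$ contains all names of $c$, and argue by induction on depth. For $t\ne c$, Lemma 1 puts the tree edge into $t$ on a basic cycle of $H$. The companion of this cycle is a proper ancestor of $t$, so it contains the names of $c$. By (L), so does $t$.

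Some basic cycle of $H$ has companion $c$. Hence some name $\mathsf x$ of $c$, say of level $k$, is reset infinitely often and is eventually present in every sequent of the path. From then on $\mathsf{Fresh}_{\mathsf x}$ is not applied.

Consider a formula carrying $\mathsf x$ at a reset, and follow the proviso of the logical rules back to the previous reset. We get a finite trail of formulas carrying $\mathsf x$, with priorities at least $k$. The name is unflagged at its start and flagged at its end, so priority $k$ occurs on it. König's lemma now gives a good trail.

Thus unfolding the proof and erasing the annotations yields an $\mathsf{NW}$ proof, and Theorem 1 applies.

*Completeness.* Let $\bigvee\Phi$ be valid, and take an $\mathsf{NW}$ proof with finitely many subderivations. Let $G$ be the graph whose vertices are pairs of a subderivation and a history tree on its conclusion. An edge passes to a premise and updates the tree. The root of $G$ consists of the whole proof and the initial tree on $\Phi$. This graph is finite, and its infinite paths are good.

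*Components.* For a strongly connected subgraph $K$, let $F_K$ be the set of addresses that are stable on every edge of $K$. An edge of $K$ is *special for $K$* if a node with address in $F_K$ flashes on it. Every $K$ has a special edge: apply Lemma 3 to a closed walk through all edges of $K$, repeated forever.

Let $\mathcal K$ consist of the maximal strongly connected subgraphs of $G$ and, recursively for each $K\in\mathcal K$, those of $K$ without its special edges. Members of $\mathcal K$ that share an edge are nested, and an edge $e$ is special for at most one member.

If $e$ is special for $K\in\mathcal K$, put $F_e=F_K$. Otherwise let $F_e$ be the set of addresses stable on $e$. If $e$ lies in $K$ and is special for $K'$, then $K'\subseteq K$, so $F_K\subseteq F_{K'}$. Therefore

$$F_K\subseteq F_e\quad\text{for every edge } e \text{ of } K\in\mathcal K.\tag{1}$$

*Annotations.* We use addresses as names. A view then becomes an annotated sequent: a formula $q$ carries $v$ if $q\in X_v$, and this occurrence is flagged if $q\notin O_v$.

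Suppose that the edge $e$ updates $T$ to $T'$. Apply the $\mathsf{NW}$ rule to the annotated sequent $T$. Annotate the premise for $e$ by $T'|F_e$, but flag all occurrences of the names of flashing nodes.

To check the proviso, let $q'$ be a formula of the premise. Its names form a chain of addresses. Let $v$ be the longest, and choose $(q,j,q')$ by Lemma 2. Then $q$ supplies the name $v$, with a flag if one is needed.

For a proper prefix $u$ of $v$ we have $q\in X_u$ and $k_u\le k_v\le j$. The node $u$ does not flash, since it has a surviving child. Both $q$ and $q'$ have $u$ flagged exactly when the path from $u$ to $v$ starts with a plain child. So the proviso holds.

Next reset the names of the flashing nodes. This produces $T'|F_e$, at a node that we call the *midpoint* of $e$. Then restore $T'$ by $\mathsf{Fresh}$. After introducing the initial tree on $\Phi$ by $\mathsf{Fresh}$, we can unfold $G$ into an $\mathsf{NC}$ derivation in this way.

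*Folding.* Close a branch at the midpoint of an edge $e$ if $e$ is special for some $K\in\mathcal K$, the branch has visited the midpoint of $e$ before, and it has stayed in $K$ since that visit. The earlier midpoint is the companion.

The names at this companion are exactly those in $F_K$. By (1) they occur throughout the cycle, and one of them is reset on $e$. So (L) holds.

Finally, an infinite path eventually stays in some member of $\mathcal K$. Take a minimal such member $K$. The path uses special edges of $K$ infinitely often, since otherwise it would stay in a smaller member. So every infinite branch gets closed, and the resulting proof is finite by König's lemma. ∎

**Remark 1.** Apart from Theorem 1, the proof uses only the steps of a derivation. It therefore gives a control-free local version of any cyclic system with a Büchi or parity trace condition on finite sets of trace objects. Objects without a predecessor can be attached to an inert extra object.

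## 5 The cost of local conditions

### 5.1 Annotation schemes

The following format abstracts from the way annotated systems are obtained from automata in [5,12]. Bookkeeping rules are merged into the moves, and any label on a discharge rule counts as part of the companion's annotation.

**Definition 3.** An *annotation scheme* has a finite set $A_n$ of *annotations* for each $n\ge1$. For $\alpha\in A_n$ and $\beta\in A_{n'}$ it has a set of *moves* from $\alpha$ to $\beta$, each labelled by a step from $[n]$ to $[n']$. We put $A(n)=|A_1|+\dots+|A_n|$.

A *skeleton* is a tree with back edges whose nodes carry annotations and whose edges carry matching moves. A *path condition* is a set $P$ of closed sequences of moves. It is a *cycle condition* if it is closed under rotation. A *$P$-skeleton* is a skeleton all of whose basic cycles, read from their companions, belong to $P$. The condition $P$ is *sound* if every infinite path in every $P$-skeleton is labelled by a good stream.

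Let $\Phi$ be a sequent with a priority function and a linear order on $\mathsf{Clos}(\Phi)$. The order identifies each sequent $\Gamma\subseteq\mathsf{Clos}(\Phi)$ with $[|\Gamma|]$. A *proof of $\Phi$* is a cyclic $\mathsf{NW}$ derivation, possibly using weakening, decorated as a $P$-skeleton so that each move is labelled by the step of its edge. The condition $P$ is *complete* if every valid $\Phi$ has a proof, for every priority function into $I$ and every order.

Completeness asks for just one proof of each valid sequent. A scheme may restrict the order of the rules and choose its annotations with knowledge of the whole proof.

**Theorem 3.** *For all $n,d\ge1$:*

*(a) Every annotation scheme with a sound and complete cycle condition has $A(n)\ge(n/30)^nC(n,d)$.*

*(b) One such scheme has $A(n)\le(16dn)^nC(n,d)$.*

**Theorem 4.** *There are constants $c>0$ and $n_0$ such that, for all $d\ge1$:*

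*(a) Every annotation scheme with a sound and complete path condition has $A(n)\ge(nd)^{cn}$ for all $n\ge n_0$.*

*(b) One such scheme, given by $\mathsf{NC}$, has $A(n)\le(32d^2n)^n$ for all $n$.*

Since $(n!)^d\le C(n,d)\le n^{nd}$, the optimal number $(\log A(n))/n$ of bits per formula is $\Theta(d\log n)$ in the first case and $\Theta(\log n+\log d)$ in the second, for large $n$. The upper bounds are proved in the appendix.

**Remark 2.** Once its bookkeeping rules have been applied, an annotation in $\mathsf{BT}$ consists of $d$ binary trees with at most $n+1$ leaves each, and an assignment of formulas to leaves. This gives at most $n^{dn}2^{O(dn)}$ annotations. Theorem 3 requires $n^{(d+1)n}2^{-O(dn)}$. So no scheme as small as that of $\mathsf{BT}$ has a sound and complete cycle condition. The deficit is about one permutation of the formulas.

### 5.2 Test sequents

Let $Q=[n]$. A *letter* is a map $a:Q\to Q\times I$. If $a(q')=(q,j)$, we say that $a$ *takes $q'$ from $q$ with priority $j$*, and we regard $a$ as the step consisting of these triples $(q,j,q')$. The next lemma forces a proof to answer every sequence of letters from a given set.

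**Lemma 5.** *Fix a scheme with a sound and complete path condition. Let $\Sigma$ be a finite nonempty set of letters such that every stream over $\Sigma$ is good. Then there are a proof in the scheme, a nonempty set of its nodes called* checkpoints*, and an assignment of* slots *in $Q\cup\{0\}$ to formulas, with these properties.*

1. *Every sequent is enumerated in order of nondecreasing slot. The formulas at a checkpoint have distinct nonzero slots.*
2. *For each checkpoint and each $a\in\Sigma$ there is a nonempty walk from it to a checkpoint, called a* round *for $a$. If a trail along the whole round leads from slot $q$ to slot $q'$ with least priority $j$, then $a(q')=(q,j)$.*
3. *Sequents on a round have at most $7n$ formulas. Suppose that $(\varphi,j,\psi)$ belongs to a step on a round for $a$, that $\psi$ has slot $q'\ne0$, and that $a(q')=(q,j')$. Then $\varphi$ has slot $q$ or $q'$, and $j\in\{j',2d-1\}$.*

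Suppose that the letters of $\Sigma$ have *indices* in $[L]$. By repeatedly taking a bottom strongly connected component, we find nonempty sets of checkpoints

$$D_1\supseteq D_2\supseteq\dots\supseteq D_L\tag{2}$$

such that $D_i$ is closed under rounds for letters of index at least $i$, and is strongly connected by these rounds.

### 5.3 Cycle conditions

Rotation allows closed walks from different proofs to be joined at any common annotation.

**Lemma 6.** *Let $P$ be a sound cycle condition. Let $\gamma$ and $\gamma'$ be nonempty closed walks in $P$-skeletons, starting at nodes with the same annotation. Then $(\gamma\gamma')^\omega$ is labelled by a good stream.*

*Proof.* Let $P^*$ be the least set of closed sequences of moves that contains the empty ones and is closed under inserting a member of $P$ at a point with the matching annotation. By induction, $P^*$ is also closed under inserting members of $P^*$, and hence under concatenation.

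It is closed under rotation too. Let $x\delta y$ arise by inserting $\delta\in P$ into $xy$. A rotation at a point of $x$ or $y$ is a rotation of $xy$ with $\delta$ inserted. A rotation inside $\delta=\delta_1\delta_2$ gives $\delta_2(yx)\delta_1$, which is $\delta_2\delta_1\in P$ with $yx\in P^*$ inserted.

Every closed walk in a $P$-skeleton belongs to $P^*$. Indeed, rotate it to start at a node of least depth. Its first back edge then completes a basic cycle that occurs as a factor. Delete this factor and use induction.

Conversely, every member of $P^*$ is read along a closed walk in some $P$-skeleton, since each insertion can be realized by attaching a new basic cycle at the relevant node. As $\gamma\gamma'\in P^*$, soundness gives the result. ∎

We now construct many trees with a control that cannot share an annotation. Take a rooted tree on $Q$ in which parents are smaller than their children. Take also a word $o_1\cdots o_L$, with $L=nd$, in which every element of $Q$ occurs $d$ times and the first occurrence of a parent precedes those of its children.

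If $i$ is the first occurrence of $o_i$, let $X_i$ consist of $o_i$ and its descendants. Otherwise let $X_i=\{o_i\}$. Let $k_i$ be twice the number of earlier occurrences of $o_i$. We call $\rho=(X_1,\dots,X_L)$ a *ranking*.

We have $X_1=Q$ and $o_i=\min X_i$, so $X_1,\dots,X_i$ determine $o_i$ and $k_i$. For $h<g$ the definition gives:

- **(R1)** If $X_g$ meets $X_h$, then $X_g\subseteq X_h$ and $k_g\ge k_h$.
- **(R2)** If $o_h\in X_g$, then $X_g=\{o_h\}$ and $k_g>k_h$.

**Lemma 7.** *There are at least $(n/15)^nC(n,d)$ rankings.*

For $i\in[L]$ and $s\in X_i$, define a letter $a_{i,s}$ of index $i$. Given $q$, let $g$ be the largest index with $g\le i$ and $q\in X_g$, and put

$$a_{i,s}(q)=\begin{cases}(s,\ k_i)&\text{if }g=i,\\ (o_g,\ k_g+1)&\text{if }g<i.\end{cases}$$

Let $\Sigma_\rho$ be the set of these letters. By (R1) and (R2):

> **(R3)** A letter of index greater than $h$ takes the elements of $X_h$ from $X_h$ with priorities at least $k_h$. It takes $o_h$ from $o_h$ with priority at least $k_h+1$.

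Every stream over $\Sigma_\rho$ is good. If $i$ is its least recurring index, then (R3) and König's lemma give a trail that eventually stays in $X_i$ and has least recurring priority $k_i$.

**Lemma 8.** *Let $\rho\ne\rho'$ be rankings that first differ at $i$, and let $s\in X_i\setminus X'_i$. Let $u$ and $u'$ be words over $\Sigma_\rho$ and $\Sigma_{\rho'}$ whose letters have index at least $i$. Suppose that $u$ starts with $a_{i,s}$ and $u'$ starts with a letter of index $i$. Then $(u'u)^\omega$ is not good.*

*Proof.* Say that a trail *falls back* at a letter if that letter takes the trail's element using an index $g<i$ in the definition above. We show that every trail falls back in every period.

If it does not fall back at the first letter of $u$, it is at $s\notin X'_i$ just before that letter. Follow it backwards through $u'$. Suppose it is at $q\notin X'_i$ and does not fall back. Then $q$ is taken from a set $X'_g$ with $g>i$ and $q\in X'_g$. By (R1) this set is disjoint from $X'_i$. So the trail stays outside $X'_i$ until it falls back, which happens at the first letter of $u'$ at the latest.

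Hence, for some $g<i$, the trail infinitely often makes a transition out of $o_g$ with priority $k_g+1$. The two rankings agree below $i$, so (R3) applies to all letters with $h=g$. Thus the trail is constantly at $o_g$, and its least recurring priority is the odd number $k_g+1$. ∎

*Proof of Theorem 3(a).* For each ranking $\rho$, apply Lemma 5 to $\Sigma_\rho$ and choose $t_\rho\in D_L$ as in (2). Record the annotation of $t_\rho$ and its set of slots. There are at most $2^nA(n)$ possible records.

Suppose that $\rho\ne\rho'$ have the same record and first differ at $i$. By symmetry we may choose $s\in X_i\setminus X'_i$. By (2) there is a closed walk of rounds at $t_\rho$ that starts with $a_{i,s}$ and uses only indices at least $i$. Likewise there is one at $t_{\rho'}$ that starts with a letter of index $i$ and uses only indices at least $i$.

By Lemma 6, alternating these two walks gives a good stream of steps. The slots at $t_\rho$ and $t_{\rho'}$ agree position by position, so Lemma 5(2) turns a good trail on this stream into one on the corresponding letters. This contradicts Lemma 8.

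The records are therefore distinct, and Lemma 7 gives the bound. ∎

The same argument applies to *history-deterministic* automata [8], whose nondeterminism can be resolved from the input read so far. For deterministic automata, sharper bounds are known [18].

**Corollary 1.** *The good streams of letters over $[n]$ are recognized by a nondeterministic parity automaton with $n$ states, all initial, and transition priorities in $I$. Every history-deterministic Streett or parity automaton for this language has at least $(n/15)^nC(n,d)$ states.*

*Proof.* The first claim holds by definition. For the second, the nondeterminism can be resolved with finite memory, by the Büchi–Landweber theorem [2]. For each $\rho$, choose sets as in (2) among the pairs of a state and a memory value that are reachable on $\Sigma_\rho$. Every closed walk in them projects to an accepting loop.

Two accepting Streett loops at the same state combine into an accepting loop. By Lemma 8, different rankings must therefore give different states in $D_L$. ∎

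### 5.4 Path conditions

Without rotation, proofs can only be joined at the root of a strongly connected subgraph. We show that the annotation there must still describe what the cycles of that subgraph preserve.

*Proof of Theorem 4(a).* Let $n=2r+2$, and write $z=2r+1$ and $w=2r+2$. A *pairing* $\rho$ is a partition of $[2r]$ into pairs $B_1,\dots,B_r$, listed by their least elements, together with levels $k_1,\dots,k_r$. There are at least $r!\,d^r$ pairings.

*Letters.* Unless stated otherwise, a letter takes each element from itself with priority $2d-1$. The pairing $\rho$ has the following letters.

- The *outer* letter $b_i$, of index $i\in[r]$, has priority $k_i$ on $B_i$. It takes $z$ and the elements of all later pairs from $w$.
- The *inner* letters have index $r+1$ and priority $0$ on $z$. The inner letter $c_q$, for $q\in[2r]$, takes the partner of $q$ from $q$. The inner letter $m_i$, for $i\in[r]$, has priority $k_i+1$ on $B_i$.

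Every stream of these letters is good. If its least recurring index is $i\le r$, there is a good trail that eventually stays in $B_i$. Otherwise there is one that eventually stays at $z$.

*Records.* Apply Lemma 5 and choose $D_1,\dots,D_{r+1}$ as in (2). The rounds for inner letters that start in $D_{r+1}$ form a strongly connected subgraph $H$. By Lemma 1 it is a $P$-skeleton, with some root $h$.

The node $h$ lies on a round for an inner letter $a$, starting at some $t\in D_{r+1}$. Split this round at $h$ as $\delta_1\delta_2$. Record the annotation of $h$, the list of slots at $h$, and the letter $a$.

Given the annotation, there are at most $\binom{8n}{n}\le2^{8n}$ nondecreasing lists of slots. Over all pairings there are at most $6r^2d$ inner letters. So the number of records is at most $6r^2d\,2^{8n}A(7n)$. We show that distinct pairings have distinct records.

*Grafting.* Suppose that $\rho\ne\rho'$ have the same record, and mark the objects belonging to $\rho'$ with primes. Attach $H'$ to the proof for $\rho$ by identifying $h'$ with $h$. No new basic cycles arise, so the result is a $P$-skeleton.

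It contains the walks $\delta_1\delta'_2$, from $t$ into $D'_{r+1}$, and $\delta'_1\delta_2$, from $t'$ into $D_{r+1}$. We call them *junctions*. The slots at $h$ and $h'$ agree, and $a$ is an inner letter of both pairings. By Lemma 5(3), a trail crossing a junction can therefore change its slot only within a pair common to $\rho$ and $\rho'$. It sees only priority $2d-1$ and the priorities that $a$ gives to its slots.

Let $i$ be least with $(B_i,k_i)\ne(B'_i,k'_i)$. If $B_i=B'_i$, assume by symmetry that $k'_i<k_i$. Both pairs have the same least element $s$. Let $s'$ be the partner of $s$ in $\rho'$. Consider the following closed walk at $t$.

1. Take the first junction.
2. Play $m'_i$ if $B_i=B'_i$, and $c'_{s'}$ otherwise. Continue with inner letters of $\rho'$ to $t'$.
3. Take the second junction.
4. Play $c_s$ and then $b_i$. Return to $t$ using letters of $\rho$ of index at least $i$.

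By soundness, repeating this walk forever gives a good trail. We follow its slots.

If the trail is at $w$, it was at $w$ at all earlier times. If it is in a pair $B_l$ with $l<i$, it was in $B_l$ at all earlier times. In both places it sees only odd priorities, so it eventually avoids them. The letter $b_i$ takes $z$ and the later pairs from $w$. Hence, in all late periods, the trail is in $B_i$ just after the letter $b_i$ named in part 4.

If $B_i=B'_i$, the trail then stays in $B_i$ throughout. It sees $k'_i+1$ in every period and never sees a smaller priority. So it is not good.

If $B_i\ne B'_i$, follow the trail backwards from that letter $b_i$. Before $c_s$ it is at $s$. The second junction leaves it there, since $s$ is not in a common pair. It stays in $B'_i$ through part 2, and before $c'_{s'}$ it is at $s'$. The first junction leaves it at $s'$. But $s'$ lies in a pair $B_l$ with $l>i$. Going back through part 4 of the previous period, the trail stays in $B_l$ until it reaches $w$, which happens at $b_i$ at the latest. This is again a contradiction.

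We conclude that

$$A(14r+14)\ \ge\ \frac{r!\,d^{\,r-1}}{6r^2\,2^{16r+16}}.$$

Since $A$ is nondecreasing, the theorem follows. ∎

## 6 Conclusions and Future Work

Control-free sequents and local proof checking can be combined. Among annotation schemes, the information that a control carries can be dropped if the condition may refer to the companion, and must be kept otherwise. With the companion available, the cost per formula depends only logarithmically on the number of priorities.

Several questions remain. Theorem 4 determines $\log A(n)$ only up to a constant factor. Our bounds concern annotations and say nothing about the size of proofs. In particular, the completeness proof for $\mathsf{NC}$ unfolds a graph into a tree, and we do not know how much unfolding short annotations force. Finally, the lower bounds do not cover systems with cut, and it would be interesting to know whether analytic cuts change either bound.

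## A Appendix

### A.1 Trees with back edges and history trees

*Proof of Lemma 1.* Let $c$ be a node of least depth in the subgraph $H$. A walk in $H$ cannot leave the subtree of $c$. A subtree can be entered from outside only by the tree edge into its root, so $H$ contains the tree path from $c$ to each of its nodes. Thus $H$ is a tree with back edges, and its basic cycles are unchanged.

For $t\ne c$, a walk from $t$ to $c$ leaves the subtree of $t$ by a back edge. The basic cycle of that back edge contains the tree edge into $t$. ∎

*Proof of Lemma 3.* Suppose that $v$ survives and flashes infinitely often. Just after a flash we have $O_v=X_v$. By Lemma 2, each element of $v$ at the next flash is therefore reached from this set by a trail with least priority $k_v$. König's lemma gives a good trail. List positions never increase, so the address of $v$ stabilizes.

Conversely, take a good trail with least recurring priority $k$. Call a node *faithful* if its level is at most $k$ and, from some time on, it survives and contains the trail. The root is faithful, and the trees have bounded depth. Let $v$ be a deepest faithful node, and suppose that it flashes only finitely often. We consider times after its last flash and after the last priority below $k$.

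If the trail is in a plain child of $v$, it stays in that child or moves to an earlier one. It then settles in a faithful child, contrary to the choice of $v$.

So the trail stays in $O_v$. It never sees priority $k_v$, since stage 1 would then hand it out. Hence $k\ge k_v+2$. The trail is now always in a deep child of $v$ and can move only to earlier deep children. Again it settles in a faithful child, a contradiction. ∎

*Proof of Lemma 4.* Link each node to its first deep child. This partitions the tree into chains of at most $d$ nodes, each ending at level $2d-2$. The sets $O_v$ at the ends of the chains partition the underlying set, so there are $r\le n$ chains.

The history tree is determined by the following data:

- the ordered tree formed by the chains, for which there are at most $4^{r-1}$ choices;
- for each chain except the first, the level of its parent node and its kind of attachment, with at most $2d$ choices;
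- the assignment of elements to chains, with at most $n^n$ choices.

Summing over $r$ gives at most $(8dn)^n$ trees.

A prefix-closed set meets each chain in an initial segment, so each tree has at most $(d+1)^n\le(2d)^n$ views. An order in which parents precede children is an interleaving of the chains, and there are at most $C(n,d)$ interleavings. ∎

### A.2 Upper bounds

*Proof of Theorem 4(b).* Let $A_n$ be the set of views on $[n]$, read as annotated sequents. A move from $V$ to $V'$ labelled $R$ is a sequence of inferences leading from $V$ to $V'$ of the following form: applications of $\mathsf{Fresh}$, one passage along $R$ that obeys the proviso of the logical rules, and applications of $\mathsf{Reset}$. Let $P$ be condition (L).

The soundness argument for Theorem 2 applies to every $P$-skeleton, since it uses neither the formulas nor the number of premises. In the completeness argument, the root annotated with its initial tree and the midpoints form a proof in this scheme. By Lemma 4, $A(n)\le2(16d^2n)^n\le(32d^2n)^n$. ∎

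*Proof of Theorem 3(b).* Let $A_n$ consist of the history trees on $[n]$ together with a linear order on their nodes in which parents precede children. A move updates the tree, removes deleted nodes from the order, and appends new nodes at the end.

A closed sequence of moves is in $P$ if, for some $i$, the first $i$ nodes survive every move and the $i$-th node flashes at least once. This is a cycle condition.

For soundness, consider the edges that recur on an infinite path. By Lemma 1 they are a union of basic cycles. Take the least $i$ witnessing $P$ for any of these cycles. The $i$-th node then survives forever and flashes infinitely often. As in the first part of the proof of Lemma 3, this gives a good trail.

For completeness, form the product graph as in Theorem 2, now with ordered trees. Repeat any closed walk in it forever. By Lemma 3 some node survives and flashes infinitely often. Eventually all nodes before it in the order survive as well, so the walk is in $P$. Unfolding the graph and closing each branch at its first repeated vertex gives a proof.

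By Lemma 4, $A(n)\le2(8dn)^nC(n,d)\le(16dn)^nC(n,d)$. ∎

### A.3 Test sequents and rankings

*Proof of Lemma 5.* Let $\Sigma=\{a_1,\dots,a_K\}$. Define a graph on $[K]$ with two edges $(l,0)$ and $(l,1)$ leaving each vertex $l$.

- The edge $(l,0)$ is labelled $a_l$ and leads to $1$.
- For $l<K$, the edge $(l,1)$ leads to $l+1$ and is labelled by the identity letter with priority $2d-1$.
- The edge $(K,1)$ is a copy of $(K,0)$.

Every infinite path in this graph is labelled by a good stream.

*The sequent.* For each vertex $l$, edge $e$ and $q\in Q$, take variables with the equations

$$x_{l,q}=(p\lor S_{(l,0),q})\land(\bar p\lor S_{(l,1),q}),\qquad y_{e,q}=\bigcirc_q\,x_{l',q}.$$

Here $l'$ is the target of $e$, $\bigcirc_1=\Box$, and $\bigcirc_q=\Diamond$ for $q>1$. The formula $S_{e,q}$ is the disjunction of all $y_{e,q'}$ such that the letter of $e$ takes $q'$ from $q$. An empty disjunction is $\bot$. The variable $x_{l,q}$ has priority $2d-1$, and $y_{e,q}$ has the priority with which the letter of $e$ takes $q$.

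We solve the equations by the usual elimination. List the variables as $z_1,\dots,z_N$ in order of nondecreasing priority. For $i=N,\dots,1$, bind $z_i$ in its current right-hand side, using $\nu$ for an even priority and $\mu$ for an odd one. Call the result $\psi_i$ and substitute it for $z_i$ in the earlier equations. Then define $\zeta_i$ as $\psi_i$ with $\zeta_1,\dots,\zeta_{i-1}$ substituted for the remaining variables.

The $\zeta_i$ are distinct fixpoint formulas. The unfolding of $\zeta_i$ is the original right-hand side of $z_i$ with each variable replaced by its solution.

If $g<h$ and $z_h$ depends on $z_g$ through variables of index greater than $h$, then $z_g$ is free in $\psi_h$, so $\zeta_g$ is a subformula of $\zeta_h$. By iterating this observation, the recurring $\zeta_i$ of least index on an infinite trace is a subformula of almost all its members. Hence the priorities of the variables define a priority function.

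From now on the variables stand for their solutions. Put $\Phi_l=\{x_{l,q}\mid q\in Q\}$.

*Validity.* Apply the non-modal rules to $\Phi_l$ exhaustively. A branch that chooses both a left and a right conjunct ends in an axiom containing $p$ and $\bar p$. Every other branch has chosen one edge $e$, with target $l'$, and reaches a sequent containing $\bigcirc_q x_{l',q}$ for all $q$. The modal rule then gives $\Phi_{l'}$, and the trails on this segment realize the letter of $e$.

Continuing in this way yields an $\mathsf{NW}$ proof of $\Phi_1$. So $\bigvee\Phi_1$ is valid.

*Slots.* Give slot $q$ to $x_{l,q}$, to $y_{e,q}$ and to $\bigcirc_qx_{l,q}$. Also give slot $q$ to each conjunction or disjunction in the right-hand side of $x_{l,q}$ that contains one of the variables $y$. This is unambiguous, since each $y$ occurs in just one right-hand side. The remaining formulas are built from $p$, $\bar p$ and $\bot$, and get slot $0$.

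Order the closure by slot. By completeness, $\Phi_1$ has a proof in the scheme. Its checkpoints are the nodes whose sequents are subsets of $\Phi_1$. This gives (1).

*Rounds.* Start at a node whose sequent is a subset of $\Phi_l$, and fix an edge $e=(l,b)$. At every conjunction rule, take the left premise if $b=0$ and the right premise if $b=1$. Only one of $p$ and $\bar p$ can then appear, so this path meets no axiom.

The path cannot avoid the modal rule forever. Otherwise each trail on it would eventually see only priority $2d-1$, contradicting soundness. So it reaches a modal rule, whose premise is a subset of $\Phi_{l'}$ for the target $l'$ of $e$.

A trail from $x_{l,q}$ to $x_{l',q'}$ on this path passes through $y_{e,q'}$. Hence the letter of $e$ takes $q'$ from $q$, with the least priority on that trail. Concatenating such paths for the edges $(1,1),\dots,(l-1,1),(l,0)$ gives a round for $a_l$ and proves (2).

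Between two modal rules, the only formulas that can occur are the following:

- for each $q$, the formula $x_{l,q}$, its unfolding, the chosen conjunct, $y_{e,q}$ and $\bigcirc_qx_{l',q}$;
- at most $n-1$ further disjunctions;
- one literal and $\bot$.

These are at most $7n$ formulas. A nonzero slot is reached from a different slot only when a disjunction produces some $y_{e,q'}$. A priority other than $2d-1$ occurs only when some $y_{e,q'}$ is unfolded. This gives (3). ∎

*Proof of Lemma 7.* A ranking determines the tree and the word it came from. For a rooted tree $t$ on $Q$, let $\ell(t)$ be the number of linear orders of $Q$ in which parents precede children. Call $t$ *increasing* if the natural order is one of them.

For each order of first occurrences there are $C(n,d)/n!$ words. So the number of rankings is

$$\frac{C(n,d)}{n!}\sum_{t\text{ increasing}}\ell(t).$$

There are $n^{n-1}$ rooted trees on $Q$, and each linear order is compatible with $(n-1)!$ of them. Hence $\sum_t\ell(t)=n!\,(n-1)!$. By relabelling and the Cauchy–Schwarz inequality,

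$$n!\sum_{t\text{ increasing}}\ell(t)=\sum_t\ell(t)^2\ge\frac{\bigl(n!\,(n-1)!\bigr)^2}{n^{n-1}}.$$

The number of rankings is therefore at least $C(n,d)\,(n!)^2/n^{n+1}$. Using $n!\ge(n/\mathrm e)^n$ and $n\le2^n$, this is at least $C(n,d)\,\bigl(n/(2\mathrm e^2)\bigr)^n\ge C(n,d)\,(n/15)^n$. ∎
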